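# Counting the hidden nodes of a nonequilibrium Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the size $N$ of a large kinetic Ising network can be inferred when only a random and unknown fraction of its spins is observed. In three settings, we prove that any fixed fraction suffices for any fixed relative accuracy. For arbitrary couplings with bounded absolute row and column sums and extensively many two-step paths of strength of order one, $O(\log N)$ time steps are enough, at any temperature and from any initial state. For arbitrary dense couplings of bounded norm and nonvanishing strength, $O(N)$ mixing times are enough, provided the stationary state obeys a Poincaré inequality. This proviso holds whenever the norm is at most $2/5$. In both cases the same data determine the coupling strength and the entropy production per spin of the entire network. For independent Gaussian couplings, at any temperature, a closed formula gives the size from a number of time steps that does not grow with $N$.

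## I. Introduction

The kinetic Ising model is a standard testing ground for methods that infer a network from its activity [1]. In most applications, and in neural recordings above all, nearly all nodes go unrecorded. Dunn and Roudi [2] and Tyrcha and Hertz [3] introduced mean-field rules for learning in the presence of such hidden nodes. Later work calculated how well hidden states can be inferred when the couplings are known [4], and how hidden nodes distort the couplings inferred among the observed ones [5].

These learning rules take the number of hidden nodes as an input. In a simulation with 10 hidden spins out of 100, Ref. [2] found that a normalized TAP objective peaks at the right number. Later model-selection methods also rest on numerical evidence [6]. The methods that come with a theory concern smooth dynamics that can be restarted or probed [7,8]. We know of no published guarantee that the size of a large spin network with unknown couplings can be read from the spontaneous activity of a small part of it. This is a basic instance of the subsampling problem [9], since a measurement cannot be extrapolated to the whole system without knowing how large the whole is.

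In this paper we give such guarantees when the observed spins are a random sample of unknown density. Theorem 1 covers all networks of bounded width that have extensively many two-step paths through spins without self-coupling. It assumes neither stationarity nor decay of correlations. Theorem 2 covers dense networks of bounded norm and nonvanishing strength, under a Poincaré inequality. Neither theorem uses a prior on the couplings, and both also recover the entropy production of the full network. Theorem 3 gives a closed formula for the Gaussian ensemble of Ref. [2].

The idea is that a fully observed network is *closed*: given the present state, the next spins are independent of each other and of the past. Hiding spins destroys this property. By discarding more spins on purpose, we measure how the failure of closure depends on the sample size. We then continue this curve to samples larger than the one we have. The size at which the system closes is the size of the network.

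We first formulate the problem, and then treat the three settings in turn. The estimates that justify the continuation are derived in the appendices.

## II. Formulation of the problem

Consider $N$ spins $s_i(t)=\pm1$ with the synchronous, zero-field dynamics of Ref. [2],

$$
p[s(t+1)\,|\,s(t)]=\prod_i\frac{e^{s_i(t+1)g_i(t)}}{2\cosh g_i(t)},\qquad g_i(t)=J_i\cdot s(t).\tag{1}
$$

Here $J_i$ is the $i$th row of $J$. The couplings need not be symmetric, and they absorb the temperature. We write $s^-,s,s^+$ for three consecutive configurations.

Let $V_\theta$ denote a random set that contains each spin independently with probability $\theta$. The observed set $O$ is distributed as $V_\lambda$, independently of the dynamics. An estimator receives the $n=|O|$ unlabelled series $s_i(0),\dots,s_i(T)$, $i\in O$. It does not know $N$, $\lambda$ or $J$. It knows only a lower bound $\lambda_0>0$ on $\lambda$ and a constant $K\ge1$ that defines the class of networks.

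Besides $N$, we would like to know

$$
\mathcal J=\frac1N\sum_{i,j}J_{ij}^2,\qquad 
\mathcal E=\frac1N\sum_{i,j}(J_{ij}-J_{ji})D_{ij},\tag{2}
$$

where the sums include the hidden spins and $D_{ij}$ is the mean of $s_i(t+1)s_j(t)$. In Sec. III this is a time average along the trajectory, and in Sec. IV it is a stationary average. The quantity $\mathcal E$ is the entropy production per spin and time step [10]. Both quantities have the form $\bar\varphi=N^{-1}\sum_i\varphi_i(J_i)$, with

$$
\varphi_i(w)=|w|^2\qquad\text{or}\qquad\varphi_i(w)=\sum_jw_j(D_{ij}-D_{ji}).\tag{3}
$$

We call an estimator *$\varepsilon$-accurate* if, with probability at least $1-\varepsilon$, it finds $N$ to within $\varepsilon N$ and finds $\mathcal J$ and $\mathcal E$ to within $\varepsilon$. Subtracting $n$ then gives the number of hidden nodes to within $\varepsilon N$.

Some assumption on $J$ is necessary. Take $N/2$ disjoint pairs in which one spin drives the other, started from a uniformly random state. Delete each spin with probability $1/2$. A spin that loses its driver looks like a fair coin, so the survivors are exactly a kinetic Ising network of about $N/2$ spins. Observing the first network at rate $\lambda$ is the same as observing the second at rate $2\lambda$. The hypotheses below exclude this degeneracy.

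Keeping each observed spin with probability $u\le1$ produces a copy of $V_{\lambda u}$. Our task is to continue statistics of this set to $u>1$, and to find $\hat u$ such that $\lambda\hat u$ is close to 1. Since $n/(\lambda N)\to1$ in probability, we can then take $\hat N=\hat un$.

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\lambda_0$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## III. Networks of bounded width

Here we assume the following.

* **(W1)** $\sum_j|J_{ij}|\le K$ and $\sum_j|J_{ji}|\le K$ for every $i$.
* **(W2)** At least $N/K$ spins $i$ end a path $l\to j\to i$ with $|J_{jl}|,|J_{ij}|\ge1/K$ and $J_{jj}=0$.

**Theorem 1.** *For every $K,\lambda_0,\varepsilon$ there are a constant $C_0$ and a polynomial-time estimator with the following property. If $\lambda\ge\lambda_0$, $N\ge C_0$ and $T\ge C_0\log N$, the estimator is $\varepsilon$-accurate for every network obeying (W1) and (W2) and every initial state.*

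The class includes lattice ferromagnets and spin glasses at arbitrarily low fixed temperature. It also includes networks whose couplings cannot be reconstructed from any amount of data. In a union of disjoint triangles, for example, a fraction $(1-\lambda)^3$ of the triangles is never seen.

### The memory of a sample

Fix an integer $k$ and a number $\tau\in(0,1]$. For a spin $i$ and a set $V$, we define three kinds of errors in predicting $s_i(t+1)$. Each uses the mean squared error over $2\le t<T$.

* $\ell^1_i(V)$ is the least error of any function of $s_S(t)$, over $S\subset V$ with $|S|\le k$.
* $\ell^2_i(V)$ is the same for functions of $(s_S(t),s_S(t-1))$.
* $\ell^\varphi_i(V)$ is the least value of $\tau\varphi_i(w)$ plus the error of $\tanh(w\cdot s(t))$. Here $w\in(K/k)\mathbb Z^N$ is supported in $V$ and has $\|w\|_1\le K$, so it has at most $k$ nonzero entries.

The difference $\ell_i^1-\ell_i^2\ge0$ measures memory. There are two choices of $\varphi$, and hence four statistics in all. For a set $I$ of $m$ target spins and a set $A\subset I^c$ of excluded spins, put

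$$
L^a_A(\theta)=\mathbb E\,\frac1m\sum_{i\in I}\ell^a_i\big(I\cup(V_\theta\setminus A)\big),\qquad a=1,2,\varphi.\tag{4}
$$

The expectation is over $V_\theta\subset I^c$ only, with the trajectory held fixed.

Call a set function a *$k$-local average* if it has the form

$$
G(V)=\frac1m\sum_{i}\ \max_{S\subset V,\,|S|\le k}a_i(S),\qquad 0\le a_i(S)\le1 .
$$

After a fixed affine change, each of the four averages in Eq. (4) has this form. Such functions can be continued beyond the observed density, as we show in Appendix A.

**Lemma 1.** *Fix $k,\lambda_0,\eta>0$ and a finite set $U\subset[1,1/\lambda_0]$. There are a constant $b_*$ and a randomized procedure with the following property. Let four $k$-local averages be given on one ground set, and let $\lambda\ge\lambda_0$. The procedure sees $V_\lambda$, but neither $\lambda$ nor the ground set. It evaluates each average $G$ on $O(|V_\lambda|^{b_*})$ subsets of $V_\lambda$ and returns numbers $\hat G(u)$, $u\in U$. With probability at least $1-\eta$, there is a single set $A$ with $|A|\le b_*$ such that*

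$$
|\hat G(u)-\mathbb E\,G(V_{\lambda u}\setminus A)|\le\eta
$$

*for all four $G$ and all $u\in U$ with $u\le1/\lambda$.*

The set $A$ removes the few spins whose presence or absence might by itself shift an average. The next lemma says that, whatever $A$ is, the memory is small only near $\theta=1$.

**Lemma 2.** *Fix $k\ge C$, $\eta\le c$, $\tau$ and $b_*$. Take $m$ large, and then $N$ and $T/\log N$ large. Let $I$ be a uniformly random set of $m$ spins. With probability at least $1-\eta$, the following hold for all $|A|\le b_*$ and all $\theta\in[\lambda_0,1]$, where $\omega=1-\theta+1/k+\eta$:*

$$
c\,(1-\theta)\le L^1_A(\theta)-L^2_A(\theta)\le C\omega,\tag{5}
$$

$$
|L^\varphi_A(\theta)-L^1_A(\theta)-\tau\bar\varphi|\le C(\tau^2+\omega).\tag{6}
$$

*Proof.* Let $\nu$ be the average, over $2\le t<T$, of the conditional law of $(s(t-1),s(t),s(t+1))$ given the realized $s(t-2)$. In this proof $\langle\cdot\rangle$ denotes expectation under $\nu$. Whatever the trajectory, $s^-\to s\to s^+$ follows Eq. (1) under $\nu$. Also, $s^-$ is a mixture of product measures whose single-spin odds lie between $e^{-2K}$ and $e^{2K}$.

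Apply Azuma's inequality on each residue class of $t$ modulo 3, and take a union bound. For large $T/\log N$, with high probability every empirical marginal of $(s_S^-,s_S,s_i^+)$ with $|S|\le k$ is within $\eta$ of that of $\nu$ in total variation. All prediction errors may therefore be computed under $\nu$ at a cost $O(\eta)$.

By the law of large numbers, we may also assume two facts about $I$. The mean of $\varphi_i(J_i)$ over $I$ is within $\eta$ of $\bar\varphi$. At least $m/(2K)$ targets end a path as in (W2) whose middle spin lies outside $I$.

We use Maurey's sampling argument [11]. Suppose $\|v\|_1\le B$, and average $k$ independent vectors with mean $v$, each equal to zero or to $\pm B$ times a coordinate vector. This shows that some $w\in(B/k)\mathbb Z^N$, with $\|w\|_1\le B$ and support inside that of $v$, satisfies $\langle((w-v)\cdot s)^2\rangle\le B^2/k$.

*Upper bounds.* Put $e_i=\langle1-\tanh^2g_i\rangle$ and $\mu_i(V)=\sum_{j\notin V}|J_{ij}|$. A predictor $f(s,s^-)$ has error $e_i+\langle(f-\tanh g_i)^2\rangle$. Applying Maurey's argument to the restriction of $J_i$ to $V$ gives

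$$
e_i-C\eta\le\ell_i^2(V)\le\ell_i^1(V)\le e_i+C(\mu_i+1/k+\eta).
$$

For $\|w\|_1\le K$ let $\Delta(w)=\langle(\tanh(w\cdot s)-\tanh g_i)^2\rangle$. The fields are bounded by $K$, and given $s^-$ the spins are independent with variances at least $c$. Hence

$$
\Delta(w)\ge c\langle((w-J_i)\cdot s)^2\rangle\ge c^2|w-J_i|^2 .
$$

It follows that $|\varphi_i(w)-\varphi_i(J_i)|\le C(\Delta(w)+\eta)^{1/2}$ for both choices in Eq. (3). For the second choice, apply Cauchy–Schwarz to the time average of $s_i^+(w-J_i)\cdot s-s_i(w-J_i)\cdot s^+$. Minimizing $\Delta+\tau\varphi_i$ now gives

$$
\ell_i^\varphi(V)=e_i+\tau\varphi_i(J_i)+O(\tau^2+\mu_i+1/k+\eta).
$$

By (W1), the mean of $\mu_i$ in Eq. (4) is at most $K(1-\theta)+Kb_*/m$. For large $m$ this proves Eq. (6) and the upper bound in Eq. (5).

*Lower bound.* Take a path $l\to j\to i$ as in (W2), with $i\in I$ and $j\notin I$. Write $s_{-j}$ for $s$ without spin $j$, and put $a=g_i-J_{ij}s_j$ and $b=J_j\cdot s^-$. Then

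$$
\langle s_i^+\,|\,s_{-j},s^-\rangle=\sum_\pm\frac{1\pm\tanh b}{2}\tanh(a\pm J_{ij})=:\Psi(a,b).
$$

The coefficient of $\tanh b$ depends only on $s_{-j}$ and has magnitude at least $c$. Flipping $s_l^-$ changes $\tanh b$ by at least $c$. By (W1), the same flip changes the log-likelihood of $s_{-j}$ by at most $4K$. The odds of $s_l^-$, given $s_{-j}$ and the rest of $s^-$, therefore lie between $e^{-6K}$ and $e^{6K}$. Consequently

$$
\langle{\rm Var}(s_i^+|s_{-j})\rangle-\langle{\rm Var}(s_i^+|s_{-j},s^-)\rangle=\langle{\rm Var}(\Psi\,|\,s_{-j})\rangle\ge c_1,\tag{7}
$$

where $c_1>0$ depends only on $K$.

Fix a small $\gamma>0$. Discard the target $i$ if the entries indexed by $A$ have absolute sum at least $\gamma$ in row $i$ or row $j$ of $J$. There are at most $Kb_*/\gamma$ such rows, and each $j$ serves at most $K^2$ targets. For large $m$, at least $m/(4K)$ targets remain.

For a remaining target, condition on the following event: $j\notin V_\theta$, and every other spin with a coupling of size at least $\gamma$ into $i$ or $j$ lies in $I\cup V_\theta$. This event has probability at least $(1-\theta)\lambda_0^{2K/\gamma}$. On it, $\ell_i^1$ is at least the first term of Eq. (7), minus $C\eta$.

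To bound $\ell_i^2$, we approximate the linear forms $a$ and $b$, neither of which involves spin $j$. Drop their terms in $A$. Keep the terms of size at least $\gamma$ and the terms in $I$. Multiply every other term by $\theta^{-1}$ times the indicator that its spin is in $V_\theta$. The expected squared error is at most $\gamma^2+\gamma K/\theta$.

Maurey's argument reduces each form to $\lfloor k/2\rfloor$ spins at a further cost $C/k$. Since $\Psi$ is Lipschitz, the conditional mean of $\ell_i^2$ exceeds the second term of Eq. (7) by at most $C(\gamma+1/k+\eta)$. Choose $\gamma$ in terms of $K$ and $\lambda_0$ so that the conditional mean of $\ell_i^1-\ell_i^2$ is at least $c_1/2$. As $\ell_i^1\ge\ell_i^2$ always, the lower bound in Eq. (5) follows. ∎

*Proof of Theorem 1.* Choose $I$ uniformly among the $m$-subsets of $O$. Compare the law of $(I,O\setminus I)$ with that of a uniform $m$-set together with a copy of $V_\lambda$ on its complement. The likelihood ratio is $\lambda^m\binom Nm/\binom nm$, which tends to 1 in probability. We may therefore use the second law.

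Fix $\tau$, and let $c,C$ be the constants in Eq. (5). Choose $1/k$, $\eta$ and the mesh of a grid $U\ni1$ to be small multiples of $\tau^2$. We can arrange that $\eta\le c\tau^2/8$, and that $C\omega\le c\tau^2/4$ when $\theta=\lambda u$ and $u$ is the last grid point not exceeding $1/\lambda$. Lemma 1 supplies $b_*$ and estimates $\hat L^a(u)$ with error at most $\eta$. Take $m$, $N$ and $T$ as in Lemma 2.

Let $\hat u$ be the first grid point with $\hat L^1-\hat L^2\le c\tau^2/2$. The upper bound in Eq. (5) gives $\hat u\le1/\lambda$. The lower bound then gives $1-\lambda\hat u\le\tau^2$. By Eq. (6),

$$
\big[\hat L^\varphi(\hat u)-\hat L^1(\hat u)\big]/\tau=\bar\varphi+O(\tau).
$$

Taking $\tau$ to be a small multiple of $\varepsilon$ completes the proof. Only observed spins were used, and the running time is $T\,n^{O(b_*+k)}$. ∎

## IV. Dense networks

When the couplings are of order $N^{-1/2}$, a field is spread over the whole network and the local statistics above are not sufficient. We use instead the equal-time correlations that hidden spins leave in the residuals of a regression.

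In this section $\langle\cdot\rangle$ is the stationary average. The stationary law $\pi$ is unique, and hence symmetric under $s\to-s$. Let $t_{\rm mix}$ be the first time at which the chain is within $N^{-2}$ of $\pi$ in total variation from every start. Write $\partial_jf=\frac12(f|_{s_j=1}-f|_{s_j=-1})$. We assume the following.

* **(D1)** $\|J\|\le K$ and $\mathcal J\ge1/K$.
* **(D2)** $|J_{ij}|\le\delta$ for all $i,j$.
* **(D3)** ${\rm Var}_\pi f\le K\sum_j\langle(\partial_jf)^2\rangle$ for every $f$.

**Theorem 2.** *For every $K$ there is $\delta>0$ with the following property. For every $\lambda_0,\varepsilon$ there are a constant $C_0$ and a polynomial-time estimator that is $\varepsilon$-accurate for every network obeying (D1)–(D3) and every initial state, whenever $\lambda\ge\lambda_0$, $N\ge C_0$ and $T\ge C_0Nt_{\rm mix}$.*

The Poincaré inequality (D3) excludes criticality and phase coexistence. Appendix C proves a sufficient condition that requires no structure in $J$.

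**Proposition 1.** *If $\|J\|\le2/5$, then (D3) holds with constant 6, and $t_{\rm mix}=O(\log N)$.*

### A regression that is polynomial in the sample

For a set $V$, let $P_V$ be the projection onto its coordinates. For every spin $i$, start from $w=0$ and perform $d$ steps of

$$
w\leftarrow w+K^{-1}P_V\big\langle[s_i^+-p(w\cdot s)]\,s\big\rangle,\tag{8}
$$

where $p$ is an odd polynomial approximating $\tanh$. Call the result $w_i(V)$. It is a polynomial of bounded degree in the indicators of $V$, and this is what makes continuation possible.

The residual $r_i=s_i^+-p(w_i\cdot s)$ has conditional mean $\bar r_i=\tanh g_i-p(w_i\cdot s)$ given $s$. Let $\Gamma(V)$ be the $V\times V$ matrix with zero diagonal and off-diagonal entries

$$
\Gamma_{ii'}=\langle r_ir_{i'}\rangle=\langle\bar r_i\bar r_{i'}\rangle .
$$

The next two lemmas are proved in Appendix B.

**Lemma 3.** *For every $\eta\in(0,1)$ there are $d$, $p$ and $L$, depending only on $K$ and $\eta$, such that $\|\Gamma(V)\|\le L$ for all $V$, and*

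$$
|w_i(V)-J_i|^2+\langle\bar r_i^2\rangle\le C\Big(\eta+\sum_{j\notin V}J_{ij}^2\Big)\tag{9}
$$

*for all $i$ and $V$. Here $C$ depends only on $K$.*

Choose a polynomial $q$ with $|a|\le q(a)\le|a|+\eta$ on $[-L,L]$. Let $D_j$ be the column $(D_{ij})_{i\in V}$, and define

$$
X(V)={\rm Tr}\,q(\Gamma),\qquad Y(V)=\sum_{j\notin V}D_j^{\mathsf T}\Gamma D_j,\qquad Z(V)=\sum_{i\in V}\varphi_i(w_i).
$$

Thus $X$ is the total residual correlation, and each term of $Y$ is the part of it aligned with one missing spin. Their normalized means are

$$
x(\theta)=\frac{\mathbb EX(V_\theta)}{\theta N},\qquad y(\theta)=\frac{\mathbb EY(V_\theta)}{(1-\theta)N},\qquad z(\theta)=\frac{\mathbb EZ(V_\theta)}{\theta N}.
$$

The statistics $X$ and $Z$ vanish on the empty set, and $Y$ vanishes on the full set. Hence $x,y,z$ are polynomials in $\theta$, of degree bounded in terms of $K$ and $\eta$. Although $Y$ involves hidden spins, $y$ can be measured on the observed spins that we discard.

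**Lemma 4.** *Fix $\eta$ and $\eta'>0$. For large $N$ and $T/(Nt_{\rm mix})$, one can compute from the data, in polynomial time, polynomials $\hat x,\hat y,\hat z$ of bounded degree. With probability at least $1-\eta'$, they are within $\eta'$ of $x(\lambda u),y(\lambda u),z(\lambda u)$ for all $u\in[1,1/\lambda_0]$.*

*Proof of Theorem 2.* Applying (D3) to linear functions gives $\|\langle ss^{\mathsf T}\rangle\|\le K$, and therefore $\|D\|\le K$. It follows that $Y\le K^2\|\Gamma\|_*\le K^2X$, and so

$$
(1-\theta)\,y(\theta)\le K^2x(\theta),\qquad0<\theta\le1.\tag{10}
$$

In words, if the total residual correlation is small while each missing spin accounts for a definite amount of it, then few spins are missing.

We now check that both conditions hold at $\theta=1$. The matrix $\Gamma$ is a Gram matrix minus its diagonal, so $\|\Gamma\|_*\le2\sum_{i\in V}\langle\bar r_i^2\rangle$. Equation (9) then gives $x(1)\le C\eta$.

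The value $y(1)$ is the mean over $j$ of $D_j^{\mathsf T}\Gamma D_j$ when only spin $j$ is missing. Consider the thermal noise $\zeta_j=s_j-\tanh(J_j\cdot s^-)$, whose conditional variance is $v_j={\rm sech}^2(J_j\cdot s^-)$. It is orthogonal to every function of $s_{-j}$, and in particular to $p(w_i\cdot s)$. Hence

$$
R_{ij}:=\langle\zeta_j\bar r_i\rangle=\langle v_j\,\partial_j\tanh g_i\rangle=J_{ij}\big(\langle v_i\rangle\langle v_j\rangle+\kappa_{ij}\big)+O(J_{ij}^2),
$$

where $\kappa_{ij}={\rm Cov}({\rm sech}^2g_i,v_j)$ and we used stationarity. Since $\langle\zeta_j^2\rangle\le1$, Cauchy–Schwarz and Eq. (9) give

$$
\begin{aligned}
D_j^{\mathsf T}\Gamma D_j&=\Big\langle\Big(\sum_{i\ne j}D_{ij}\bar r_i\Big)^2\Big\rangle-\sum_{i\ne j}D_{ij}^2\langle\bar r_i^2\rangle\\
&\ge\Big(\sum_{i\ne j}D_{ij}R_{ij}\Big)^2-C(\eta+\delta^2).
\end{aligned}\tag{11}
$$

Equation (B2) below implies $\sum_j\kappa_{ij}^2\le C$. Equation (B3) implies $\langle v_j\rangle\ge c$ and

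$$
\langle g_i\tanh g_i\rangle\ge\langle g_i^2\,{\rm sech}^2g_i\rangle\ge c|J_i|^2 .
$$

The rows of $D$ and $J$ have norm at most $K$, so by (D2),

$$
\sum_j\frac1{\langle v_j\rangle}\sum_{i\ne j}D_{ij}R_{ij}=\sum_i\langle v_i\rangle\langle g_i\tanh g_i\rangle+O(\delta N)\ge(c\mathcal J-C\delta)N .
$$

All the constants here depend only on $K$. By Cauchy–Schwarz and Eq. (11), there is $c_0=c_0(K)>0$ such that $y(1)\ge2c_0$ once $\delta$ and $\eta$ are small in terms of $K$.

Fix $\tau\in(0,1)$. Choose $\eta$ and $\eta'$ so that $x(1)$ and $\eta'$ are at most $c_0\tau/(8K^2)$, and $\eta,\eta'\le\tau$. Let $\hat u$ be the least $u\ge1$ with

$$
\hat x(u)\le\frac{c_0\tau}{4K^2},\qquad\hat y(u)\ge c_0 .
$$

The value $u=1/\lambda$ passes this test, so $\lambda\hat u\le1$. Equation (10) then gives $1-\lambda\hat u\le\tau$.

Finally, each $\varphi_i$ is Lipschitz on bounded sets, so Eq. (9) gives $|z(\theta)-\bar\varphi|\le C(\eta+1-\theta)^{1/2}$. Thus $\hat z(\hat u)=\bar\varphi+O(\sqrt\tau)$. Taking $\tau$ small completes the proof. ∎

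## V. Gaussian couplings

We finally take the ensemble of Ref. [2], in which the $J_{ij}$ are independent centered Gaussians of variance $J_1^2/N$. Here no continuation and no restriction on the temperature are needed. Define the observed overlaps

$$
o(t,t')=n^{-1/2}\sum_{i\in O}s_i(t)s_i(t').
$$

For $r=1,2$, let $\gamma_r$ be the mean of $o(t,t')\,o(t+r,t'+r)$ over $1\le t<t'\le T-2$.

**Theorem 3.** *Fix $J_1>0$, $\lambda\in(0,1]$ and $\varepsilon>0$, and let $s(0)$ and $O$ be independent of $J$. There is a $T$, independent of $N$, such that for all large $N$ the estimator*

$$
\hat N=n\,\frac{\gamma_2}{\gamma_1^2-\gamma_2^2}\tag{12}
$$

*satisfies $|\hat N-N|\le\varepsilon N$ with probability at least $1-\varepsilon$, over the couplings, the sample and the dynamics.*

*Proof.* Keep $T$ fixed and let $N\to\infty$. By a gauge transformation we may take $s_i(0)=1$. Write $s_i(t+1)={\rm sgn}(g_i(t)+\xi_i(t))$, with independent logistic noises $\xi_i(t)$.

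We condition on the couplings one direction at a time, as in Ref. [12]. Gram–Schmidt orthogonalization gives $s(t)/\sqrt N=\sum_{r\le t}A_{tr}e_r$, with orthonormal $e_r$ and $A_{tt}\ge0$. Each $e_t$ is determined by the noises and by $Je_0,\dots,Je_{t-1}$. The vectors $h_t=\sqrt NJe_t/J_1$ are therefore independent standard Gaussians, independent of the noises, and

$$
s_i(t+1)={\rm sgn}\Big(J_1\sum_{r\le t}A_{tr}h_{r,i}+\xi_i(t)\Big).
$$

For a deterministic $A$ with unit rows, this sign has mean zero. The product of two such signs at different times has mean $H(A_t\cdot A_{t'})$, where $H(\rho)=\mathbb E[\tanh(J_1h)\tanh(J_1h')]$ for standard Gaussians of correlation $\rho$. We have

$$
H(\rho)=a\rho+O(\rho^3),\qquad a=\big(\mathbb E[h\tanh(J_1h)]\big)^2\in(0,1).
$$

As $A$ varies, these signs and their products form a Vapnik–Chervonenkis class of functions of the independent variables $(h_{\cdot,i},\xi_i)$. Their centered sums over $O$ and over its complement, divided by $\sqrt N$, are therefore uniformly bounded in probability and asymptotically equicontinuous in $A$ [13].

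For the actual $A$, we have $A_t\cdot A_{t'}=s(t)\cdot s(t')/N$. Induction on time shows that $Q(t,t')=N^{-1/2}s(t)\cdot s(t')$ is bounded in probability for $t<t'$. Hence $A$ tends to the identity, and equicontinuity lets us replace it by the identity in the centered sums. At the identity the signs are independent fair coins.

The central limit theorem now shows that the overlaps converge jointly to a Gaussian array obeying

$$
\begin{aligned}
Q(t+1,t'+1)&=a\,Q(t,t')+\sqrt\lambda\,\zeta_{tt'}+\sqrt{1-\lambda}\,\zeta'_{tt'},\\
o(t+1,t'+1)&=\sqrt\lambda\,a\,Q(t,t')+\zeta_{tt'},
\end{aligned}
$$

where all $\zeta_{tt'}$, $\zeta'_{tt'}$ and $Q(0,t')$ are independent standard Gaussians.

Different values of $t'-t$ give independent autoregressive processes, each relaxing geometrically. In their stationary state, ${\rm Var}\,Q=1/(1-a^2)$, and the covariance of $Q$ and $o$ at equal arguments is $\sqrt\lambda/(1-a^2)$. Therefore, in the limiting array,

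$$
\gamma_r\to\frac{\lambda a^r}{1-a^2}\qquad\text{in probability as }T\to\infty .
$$

It follows that $(\gamma_1^2-\gamma_2^2)/\gamma_2\to\lambda$, which proves the theorem. ∎

## VI. Discussions

We have shown that, for the three classes of networks above, a random sample of any fixed density reveals how many spins it omits. The numerical observation of Dunn and Roudi [2] thus reflects a much broader fact, although our estimators differ from theirs and we make no claim about the TAP objective. The hidden spins may be the overwhelming majority, and none of their couplings has to be learned. Partial observation is usually used to bound entropy production from below [14]. Under the hypotheses of Theorem 1 or 2, it determines the value per spin.

Extrapolation in a sampling rate is an old idea. It underlies estimators of the number of unseen species [15], simulation extrapolation for measurement error [16], subsampling scaling [9] and inference from sampled subgraphs [17]. In those problems the point to which one extrapolates is given. Here that point is the unknown, and Eqs. (5) and (10) show that the dynamics marks it.

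Network size has also been estimated from sampled subgraphs under a block model [18], but that approach observes the edges themselves. The ratio $\gamma_2/\gamma_1$ in Sec. V is an analogue, for overlaps, of the subsampling-invariant estimator of Wilting and Priesemann [19]. Equation (12) also uses the amplitude of the correlations, which is where $\lambda$ enters.

The results have limits. They concern synchronous dynamics in zero field, and they give $N$ to a relative accuracy rather than exactly. Some assumption on the sampling is indispensable, since an adversary could hide a disconnected network of any size. The constants in Theorems 1 and 2, and the exponent of the running time in Theorem 1, are far too large for practice. Of our estimators, only Eq. (12) is simple enough to apply directly. Finally, we have not removed (D3) for general dense couplings. Whether such a network can conceal its size by being critical or glassy is, in our view, the main question left open.

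## Appendix A: Continuation of local averages

Here we prove Lemma 1. Put $\theta_0=\lambda_0/2$ and $\rho=1-\theta_0^k$, and let $\theta\in[\theta_0,1]$. Define

$$
\Phi_A(\theta)=\mathbb E\,G(V_\theta\setminus A),\qquad G_b(V)=\min_{|B|\le b}G(V\setminus B).
$$

Integrating over the level sets of the $a_i$ expresses $G$ as an average of indicators $\chi(V)$. Each says that $V$ contains a member of some family $\mathcal F$ of sets of size at most $k$.

### Analyticity

Evaluate $\chi(V_\theta\setminus A)$ in rounds. In each round, take the first member of $\mathcal F$ that contains no spin of $A$ and no spin known to be absent. Reveal its spins until one is found absent. Stop when a member is wholly present, or when no member is left.

A round succeeds with conditional probability at least $\theta_0^k$. Thus $r$ rounds fail with probability at most $\rho^r$. The probability of success within $r$ rounds is a polynomial in $\theta$ of degree at most $kr$.

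It follows that $\Phi_A$ belongs to the class $\mathcal A$ of functions $[\theta_0,1]\to[0,1]$ that, for every $r$, are within $\rho^r$ of a polynomial of degree at most $kr$. This class is compact in the uniform norm. By Bernstein's theorem, a function approximable by polynomials at a geometric rate is analytic in a neighbourhood of the interval [20]. So every member of $\mathcal A$ is analytic.

### Removing influential spins

We claim that for every $b\ge1$ and $\xi>0$ there is a set $A$, of size at most some $b'(b,\xi,k,\theta_0)$, such that

$$
\mathbb E\,G_b(V_\theta)\ge\Phi_A(\theta)-2\xi\qquad\text{for all }\theta\in[\theta_0,1].\tag{A1}
$$

Fix $h>b$. For each $\mathcal F$, choose a minimal subfamily $\mathcal F'$ with the following property: a set of at most $h$ spins that meets every member of $\mathcal F'$ meets every member of $\mathcal F$. By minimality, each $S\in\mathcal F'$ has a set of at most $h$ spins that misses $S$ and meets all other members of $\mathcal F'$. Bollobás's set-pair inequality [21] states that such a family has at most $\binom{h+k}k$ members. Its union $W$ therefore has at most $w_*=k\binom{h+k}k$ spins.

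Let $\chi'\le\chi$ be the indicator for $\mathcal F'$. Suppose $|B|\le b$ and $\chi'(V_\theta\setminus B)=0$, and suppose the search above establishes this after fewer than $h-b$ failed rounds. Then $B\cap W$ and the absent spins found form a set of at most $h$ spins that meets every member of $\mathcal F'$. This set is disjoint from $V_\theta\setminus B$, so $\chi(V_\theta\setminus B)=0$ as well. A union bound over $B\cap W$ gives

$$
\mathbb P\big[\chi(V_\theta\setminus B)\ne\chi'(V_\theta\setminus B)\text{ for some }|B|\le b\big]\le(w_*+1)^b\rho^{h-b}.
$$

Choose $h$ so that this is at most $\xi$. Let $e(V)$ be the fraction of families for which this bad event occurs, so that $\mathbb E\,e(V_\theta)\le\xi$.

Let $G'$ be the average of the $\chi'$. Let $A$ consist of the spins that lie in $W$ for at least a fraction $\xi/b$ of the families. Then $|A|\le bw_*/\xi$, and for every $|B|\le b$,

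$$
\begin{aligned}
G(V\setminus B)&\ge G'(V\setminus B)\ge G'(V\setminus(B\cap A))-\xi\\
&\ge G(V\setminus(B\cap A))-\xi-e(V)\ge G(V\setminus A)-\xi-e(V).
\end{aligned}
$$

This proves Eq. (A1).

### Concentration

Put $b_1=1$ and $b_{r+1}=b_r+4b'(b_r)+1$, taking $b'$ to be an integer. Let $A_r$ be the union of the four sets that Eq. (A1) provides at $b=b_r$. The procedure draws $r$ uniformly from $\{1,\dots,\lceil1/\xi\rceil\}$ and uses $b=b_{r+1}$. We set $A=A_r$, which the procedure need not know. The constant $b_*$ is the largest possible value of $b$.

Since $|A|<b$, the gap $G(V\setminus A)-G_b(V)$ is nonnegative. By Eq. (A1), its mean is at most $\mathbb E[G_{b_r}-G_{b_{r+1}}]+2\xi$. The average over $r$ telescopes, so the mean gap is at most $3\xi$.

Consider the increments $G(V\setminus A)-G(V\setminus(A\cup\{j\}))$. They are nonnegative, and each is at most the gap. Their sum over $j$ is at most $k$, because each $\chi$ has at most $k$ pivotal spins in $V$. The Efron–Stein inequality [22] therefore bounds the variance of $G(V_\theta\setminus A)$ by $k$ times the mean gap. Including the average over $r$, we obtain

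$$
\mathbb E\,|G_b(V_\theta)-\Phi_A(\theta)|\le3\xi+\sqrt{3k\xi}.\tag{A2}
$$

### Continuation

Fix $u\in U$. There are $\eta'>0$ and finitely many points $v\in[1/2,1]$ with the following property. If two pairs $(\lambda,\Phi)$ and $(\lambda',\Phi')$ in $[\lambda_0,1/u]\times\mathcal A$ satisfy $|\Phi(\lambda v)-\Phi'(\lambda'v)|\le3\eta'$ at those points, then $|\Phi(\lambda u)-\Phi'(\lambda'u)|\le\eta$. Otherwise, compactness would produce two analytic functions on $[1/2,u]$ that agree on $[1/2,1]$ and differ at $u$.

The procedure thins $V_\lambda$ by each of these factors $v$ and evaluates $G_b$. For small $\xi$, Eq. (A2) shows that with probability at least $1-\eta$ all the results are within $\eta'$ of $\Phi_A(\lambda v)$. The procedure picks the pair $(\lambda',\Phi')$ that fits them best from a fixed, sufficiently fine finite net of $[\lambda_0,1/u]\times\mathcal A$. It returns $\hat G(u)=\Phi'(\lambda'u)$.

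If $u\le1/\lambda$, the true pair lies in this space, so the best fit has error at most $2\eta'$. The property above then gives the lemma. ∎

## Appendix B: The polynomial regression

### Consequences of the Poincaré inequality

Let $|w|\le1$ and $M(a)=\langle e^{a\,w\cdot s}\rangle$. Following Ref. [23], apply (D3) to $f=e^{a\,w\cdot s/2}$ with $|a|\le1$. Since $|\partial_jf|\le|aw_j|f$, we get $(1-Ka^2)M(a)\le M(a/2)^2$. Iterating, and using $\langle s\rangle=0$, gives

$$
\langle e^{|w\cdot s|/(2\sqrt K)}\rangle\le C.\tag{B1}
$$

Next, let $\|W\|\le B$, and let $\phi$ be a polynomial, $\tanh$ or ${\rm sech}^2$. For $f=\sum_ia_i\phi(W_i\cdot s)$ we have

$$
\partial_jf=\sum_ia_i\big[W_{ij}\phi'(W_i\cdot s)+e_{ij}\big],\qquad|e_{ij}|\le2W_{ij}^2\psi_i ,
$$

where $\psi_i$ is the maximum of $|\phi''|$ within $2B$ of $W_i\cdot s$. The matrix $(W_{ij}^2)$ has row and column sums at most $B^2$, and hence norm at most $B^2$. Therefore

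$$
\sum_j(\partial_jf)^2\le\sum_ia_i^2\big[2B^2\phi'(W_i\cdot s)^2+8B^4\psi_i^2\big].
$$

By (D3) and Eq. (B1),

$$
\big\|{\rm Cov}\big(\phi(W_i\cdot s)\big)_i\big\|\le C(K,B,\phi).\tag{B2}
$$

Finally, $\langle g_j^2\rangle\le K^3$ implies $\langle{\rm sech}^2g_j\rangle\ge c$. Conditioning on $s^-$ gives $\langle(a\cdot s)^2\rangle\ge c|a|^2$ for every vector $a$. If $|w|\le K+1$, Cauchy–Schwarz and Eq. (B1) show that the event $|w\cdot s|>B$ contributes at most $C|a|^2/B$ to this average. Taking $B$ large gives

$$
\langle(a\cdot s)^2\,{\rm sech}^2(w\cdot s)\rangle\ge c|a|^2\qquad\text{for }|w|\le K+1.\tag{B3}
$$

### Proof of Lemma 3

First run Eq. (8) with $\tanh$ in place of $p$. This is gradient descent, on the coordinates in $V$, for

$$
\mathcal L(w)=\langle\log\cosh(w\cdot s)-s_i^+\,w\cdot s\rangle .
$$

The function $\mathcal L$ is convex, has Hessian at most $K$, and is minimized at $J_i$. Each step $w\to w'$ is a nonexpansive map and decreases $\mathcal L$. For every $a$ supported in $V$, it satisfies

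$$
\mathcal L(w')\le\mathcal L(a)+\tfrac K2\big(|w-a|^2-|w'-a|^2\big).
$$

Summing over the $d$ steps with $a=P_VJ_i$, the final iterate obeys

$$
\mathcal L(w)-\mathcal L(J_i)\le\frac{K^3}{2d}+\frac K2\sum_{j\notin V}J_{ij}^2\le K^3 .
$$

By Eq. (B3) and convexity, the left side is at least $c\min(|w-J_i|^2,|w-J_i|)$. With $d=\lceil1/\eta\rceil$, this gives the bound on $|w-J_i|^2$ in Eq. (9) for the $\tanh$ iteration. Each step has length at most 2, so its iterates have norm at most $2d$.

Polynomials approximate every bounded continuous function uniformly on $\mathbb R$ with respect to any weight $e^{-\beta|a|}$, $\beta>0$ [24]. By Eq. (B1), there is therefore an odd polynomial $p$ such that

$$
\langle(p(w\cdot s)-\tanh(w\cdot s))^2\rangle\le\eta/d^2\qquad\text{for all }|w|\le2d+1 .
$$

Each step with $p$ adds at most $\sqrt\eta/d$ to the distance between the two iterations. They thus stay within $\sqrt\eta$ of each other. Since $\langle\bar r_i^2\rangle\le2K|w_i-J_i|^2+2\eta$, Eq. (9) follows.

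In the rest of this appendix, implicit constants may also depend on $\eta$. Collect the iterates for all $i$ as the rows of a matrix $W$. Equation (8) reads

$$
W\leftarrow W+K^{-1}\big(D-\langle p(Ws)s^{\mathsf T}\rangle\big)P_V.\tag{B4}
$$

Odd functions of $s$ have mean zero. Equation (B2) and induction therefore give $\|W\|=O(1)$ at every step. For the same reason, the Gram matrix of the $\bar r_i$ has norm $O(1)$, and so does $\Gamma$. ∎

### Proof of Lemma 4

*Fluctuations due to the sample of spins.* Adding a spin to $V$ adds one column of norm $O(1)$ to each step of Eq. (B4). By Eq. (B1), the map $w\mapsto p(w\cdot s)$ is Lipschitz from bounded sets into $L^2(\pi)$. Hence $W$ changes by $O(1)$ in Frobenius norm, and the squared $L^2$ changes of the $\bar r_i$ sum to $O(1)$.

The Gram matrix has bounded norm, so $\Gamma$, padded with zeros, also changes by $O(1)$ in Frobenius norm. Consequently $X$, $Y$ and $Z$ change by $O(\sqrt N)$.

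Let $G$ be $X/N$, $Y/N$ or $Z/N$. It is a bounded polynomial of bounded degree in the indicators of $V$. At every $V$, the absolute changes of $G$ under single flips of these indicators sum to $O(1)$ [25]. To see this, take the coordinates whose changes have a given sign, and flip each independently with probability $a$. The mean of $G$ is a bounded polynomial of bounded degree in $a\in[0,1]$. Its derivative at zero is the sum of those changes, and Markov's polynomial inequality [20] bounds it.

Each single change is $O(N^{-1/2})$, so the Efron–Stein inequality gives ${\rm Var}\,G(V_\theta)=O(N^{-1/2})$.

Now thin $O$ by a fixed factor $v\in(0,1/2]$ to obtain $V$. Then $X(V)/|V|$ and $Z(V)/|V|$ differ from $x(\lambda v)$ and $z(\lambda v)$ by $o(1)$ in probability. Given $V$, the set $O\setminus V$ is an independent sample of $V^c$ at a rate of at least $\lambda_0/2$. Each term of $Y$ is bounded by $K^2L$. The mean of $D_j^{\mathsf T}\Gamma D_j$ over $j\in O\setminus V$ is therefore $y(\lambda v)+o(1)$ in probability.

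*Fluctuations due to finite data.* Take $d+1$ batches, each of $m=C_1n$ pairs $(s(t),s(t+1))$, equally spaced along the record. If $T/(Nt_{\rm mix})$ is large, they are within $O(C_1/N)$ in total variation of independent stationary pairs. Put $\alpha=\sqrt{N/m}$, which can be made arbitrarily small through $C_1$.

For $i\in V$, run Eq. (8) with a fresh batch at each step, projecting onto the ball of radius $2d+1$. Given the preceding iterate, each coordinate of a batch average has variance $O(1/m)$. The exact step is Lipschitz on this ball. The result $\hat w_i$ therefore satisfies $\mathbb E|\hat w_i-w_i|^2=O(\alpha^2)$.

On the last batch, let $\hat F$ and $F$ be the $|V|\times m$ matrices of residuals computed with $\hat w_i$ and $w_i$, divided by $\sqrt m$. Their mean squared Frobenius norms are $O(N)$, and $\mathbb E\|\hat F-F\|_F^2=O(N\alpha^2)$. Thus

$$
\mathbb E\|\hat F\hat F^{\mathsf T}-FF^{\mathsf T}\|_*=O(N\alpha).
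$$

Each entry of $FF^{\mathsf T}$ has variance $O(1/m)$, so its expected deviation from its mean is also $O(N\alpha)$ in nuclear norm. Deleting a diagonal at most doubles that norm. The off-diagonal part $\hat\Gamma$ of $\hat F\hat F^{\mathsf T}$ therefore satisfies $\mathbb E\|\hat\Gamma-\Gamma\|_*=O(N\alpha)$.

Likewise, the empirical $O\times O$ block of $D$ has Frobenius error $O(\sqrt N\alpha)$. Clipping its singular values at $K$ does not increase this error.

We estimate $X$ by applying $q$ to the eigenvalues of $\hat\Gamma$, clipped to $[-L,L]$. The $\ell^1$ distance between the ordered spectra of two symmetric matrices is at most the nuclear norm of their difference [26]. The error in $X$ is thus $O(N\alpha)$. The error in the sum of $D_j^{\mathsf T}\Gamma D_j$ over $O\setminus V$ is at most

$$
K^2\|\hat\Gamma-\Gamma\|_*+2K\|\Gamma\|_F\|\hat D-D\|_F ,
$$

which has mean $O(N\alpha)$. The plug-in estimate of $Z$ has the same accuracy.

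We have now measured $x(\lambda v)$, $y(\lambda v)$ and $z(\lambda v)$ to any desired accuracy. Do this at a fixed set of values of $v$, one more in number than the degree. Lagrange interpolation in $v$ does not require knowledge of $\lambda$, and on $[1,1/\lambda_0]$ it amplifies the errors by a bounded factor. Choosing $C_1$ last proves the lemma. ∎

## Appendix C: Weak coupling

Here we prove Proposition 1. Let $Pf(s)$ be the mean of $f(s^+)$ given $s$, and fix $s$. The variables $\psi_i=(s_i^+-\tanh g_i)\cosh g_i$ are independent, with mean zero and variance one. Expand $f=\sum_S\hat f_S\prod_{i\in S}\psi_i$.

Flipping $s_j$ shifts $g_i$ by $b_{ij}=-2J_{ij}s_j$. This changes the mean of $\psi_i$ to

$$
A_{ij}=\frac{\sinh b_{ij}}{\cosh(g_i+b_{ij})},
$$

and so it changes $Pf$ by $\sum_{S\ne\emptyset}\hat f_S\prod_{i\in S}A_{ij}$.

The matrix with entries $\prod_{i\in S}A_{ij}$, $|S|=r$, has squared norm at most $\|A\|^{2r}/r!$. Indeed, repeating each of its rows $r!$ times gives a submatrix of $A^{\otimes r}$. Summing over $r$, and applying the Efron–Stein inequality to $s^+$, gives

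$$
\sum_j(\partial_jPf)^2\le\rho\,{\rm Var}(f(s^+)\,|\,s)\le\rho\,P\sum_i(\partial_if)^2,\qquad\rho=\frac{e^{\|A\|^2}-1}4.\tag{C1}
$$

We have $|b_{ij}|\le0.8$ and $|{\rm sech}'|\le1/2$, so $|A_{ij}-b_{ij}\,{\rm sech}\,g_i|\le0.64\,b_{ij}^2$. The matrix $(b_{ij}\,{\rm sech}\,g_i)$ has norm at most $0.8$. The remainder has absolute row and column sums at most $0.64^2$. Hence $\|A\|\le1.21$, and Eq. (C1) holds with $\rho=5/6$ at every $s$.

Iterating Eq. (C1) gives

$$
{\rm Var}_\pi f=\sum_{t\ge0}\big\langle{\rm Var}(P^tf(s^+)\,|\,s)\big\rangle\le6\sum_i\langle(\partial_if)^2\rangle .
$$

For $|f|\le1$ it also gives $|\partial_jP^tf|\le\sqrt N(5/6)^{t/2}$ everywhere. The oscillation of $P^tf$ is then at most $2N^{3/2}(5/6)^{t/2}$, so $t_{\rm mix}=O(\log N)$. ∎
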